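# A Pathwise Proof of Convergence for Bandit Learning in Merely Coherent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who observe only their own costs can learn a critical point of a merely coherent game by feeding multi-point gradient estimates into optimistic mirror descent. We give a short, self-contained proof of this theorem of Huang and Hu. The estimation errors enter Popov's energy inequality through a series that, on one event of probability one, converges for every comparison point. Adding its tail to the energy gives a decreasing sequence on each sample path. No smoothed objective, residual function or almost-supermartingale theorem is needed, and the admissible step sizes are slightly larger. The original proof evaluates the Bregman divergence at a critical point, and so presupposes one in the domain of the distance-generating function. A separate example shows that the theorem is false without this condition.

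## I. INTRODUCTION

In many multi-agent systems, a player can measure the cost of an action but can neither differentiate that cost nor see the actions of the others. Learning an equilibrium then requires gradient estimates built from random trials. The task is delicate in merely coherent games, which include convex-concave zero-sum games, because the gradient field may rotate around the equilibria without pulling toward them.

Huang and Hu [1, Thm. 2] showed that optimistic mirror descent (OMD) with a constant step size nevertheless converges almost surely (a.s.), provided that the query radii and the reciprocal sample sizes are summable. This paper gives a simpler proof.

*Related Work:* Bandit learning was analyzed for strictly monotone games in [2] and for pseudo-monotone plus games in [3]. The proof in [1], the only one we know for the theorem considered here, imports from [3] two lemmas on smoothed objectives and a recursion for OMD. It inserts a residual function into the recursion, unrolls a second step, and applies a variant of the Robbins–Siegmund theorem [4] proved for the purpose.

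Related results on stochastic extra-gradient and Popov methods [5], [6], [7] also rest on [4]. That route gives an exceptional null set for each solution. Passing to the random limit then takes a further argument, usually through a countable dense set of solutions [8].

For exact gradients, the basic argument and the step-size constant $1/3$ are due to Popov [9]. Semenov [10] gave the Bregman version. Orabona [11, Secs. 4–5] presents both and explains why they need a cluster point at which the distance-generating function is differentiable. He removes this restriction for entropic updates in convex-concave problems. Our deterministic estimate and our identification of the limit follow the Popov–Semenov argument.

Three other ingredients are borrowed. Reasoning path by path once the noise series converge is classical in stochastic approximation [12]. Bounding the bias by a first-order expansion is in the spirit of [13], [14]. The confinement of Bregman sublevel sets to the open domain is a standard property of Legendre functions [15]. We prove what we use of each.

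*Contributions:* We prove [1, Thm. 2] from the definitions, with three simplifications.

1. Putting the baseline sample into the filtration makes the estimate a conditionally i.i.d. average. Its bias follows from the mean value theorem, without smoothing.
2. The error in the energy inequality is affine in the comparison point. Two martingales therefore control it at all points at once, which replaces both the Robbins–Siegmund step and the density argument.
3. One decreasing energy gives all the required limits, and the optimality condition of the update identifies the limit point. This replaces the residual function and the second recursion.

The only probabilistic limit theorem we quote is that a martingale bounded in $L^2$ converges a.s. [16, Thm. 12.1]. The whole proof is in Appendices A–D. Section V, which the proof does not use, treats the case in which the divergence, as defined in [1], is undefined at every critical point.

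*Basic Notations:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A superscript $i$ selects the block of player $i$, and $-i$ selects the other blocks. The unit sphere of $\mathbb R^{n^i}$ is $\mathbb S_i$. Constants in $O(\cdot)$ are deterministic and independent of the iteration and the initial point.

## II. SETUP AND PRELIMINARIES

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^{n^i}$ and pays $J^i(x^i;x^{-i})$. Write $\mathcal X=\prod_i\mathcal X^i\subseteq\mathbb R^n$. The pseudo-gradient $F$ has blocks $F^i=\nabla_{x^i}J^i$.

**Assumption 1.** Each $\mathcal X^i$ is compact and convex with non-empty interior. Each $J^i$ is $C^1$ on $\mathcal X$, and $F$ is $L$-Lipschitz on $\mathcal X$.

In [1], the Lipschitz bound is presented as a consequence of the other conditions. It does not follow from them, but $L$ appears in the statement of the theorem, so we list it as a hypothesis.

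**Definition 1.** A point $z\in\mathcal X$ is a *critical point* (CP) if $\langle F(z),x-z\rangle\ge0$ for all $x\in\mathcal X$.

**Assumption 2** (Mere Coherence). Every CP $z$ satisfies $\langle F(x),x-z\rangle\ge0$ for all $x\in\mathcal X$.

### B. Optimistic Mirror Descent

The distance-generating function (DGF) $\psi(x)=\sum_i\psi^i(x^i)$ has an open convex domain $\mathcal U$ whose closure contains $\mathcal X$. As in [1], it is differentiable and $\mu$-strongly convex, $\nabla\psi(\mathcal U)=\mathbb R^n$, and $\|\nabla\psi(x)\|\to\infty$ as $x$ tends to a point of $\partial\mathcal U$. The gradient of a differentiable convex function is continuous, so $\nabla\psi$ is continuous on $\mathcal U$. For $z,x\in\mathcal U$, the Bregman divergence is

$$D(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle\ \ge\ \tfrac\mu2\|z-x\|^2. \tag{1}$$

Huang and Hu postulate a CP $x_*$ "inside $\mathcal X$" and analyze $D(x_*,\cdot)$, which they define for $x_*\in\mathcal U$. We accordingly take the standing postulate to be:

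$$\text{the game has at least one CP } x_*\in\mathcal X\cap\mathcal U. \tag{P}$$

If $\mathcal X\subseteq\mathcal U$, as for the Euclidean DGF, any CP will do, including one on $\partial\mathcal X$. For every DGF, an interior CP will do. These two cases cover the examples in [1]. Section V shows that (P) cannot be weakened to the bare existence of a CP.

The last assumption of [1] will be needed only in Section V.

**Assumption 3** (Bregman Reciprocity). If $x_k\to z$, then $D(z,x_k)\to0$.

For $x\in\mathcal X\cap\mathcal U$, the prox-mapping

$$P_x(y)=\operatorname*{argmin}_{x'\in\mathcal X}\{\langle y,x-x'\rangle+D(x',x)\}$$

takes values in $\mathcal X\cap\mathcal U$. The optimality condition for $x^+=P_x(-\tau g)$ is

$$\tau\langle g,x^+-z\rangle\le\langle\nabla\psi(x^+)-\nabla\psi(x),z-x^+\rangle,\qquad z\in\mathcal X. \tag{2}$$

For $z\in\mathcal X\cap\mathcal U$, expanding the definition of $D$ turns this into

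$$\tau\langle g,x^+-z\rangle\le D(z,x)-D(z,x^+)-D(x^+,x). \tag{3}$$

OMD keeps a base state $X_k$ and a leading state $Y_k$, written $X_{k+1/2}$ in [1]. Given estimates $G_k$ of $F(Y_k)$, it sets

$$Y_k=P_{X_k}(-\tau G_{k-1}),\qquad X_{k+1}=P_{X_k}(-\tau G_k). \tag{4}$$

Both updates split across the players.

## III. MULTI-POINT PSEUDO-GRADIENT ESTIMATION

Fix a ball in $\mathcal X^i$ with center $p^i$ and radius $r^i$. Iteration $k$ uses a sample size $T_k$ and a query radius $0<\delta_k\le\min_i r^i$. For $t=0,\dots,T_k$, player $i$ draws $u^i_{k,t}$ uniformly from $\mathbb S_i$, independently of all other draws, and plays

$$\hat X^i_{k,t}=\bar X^i_k+\delta_ku^i_{k,t},\qquad \bar X^i_k=\Big(1-\frac{\delta_k}{r^i}\Big)Y^i_k+\frac{\delta_k}{r^i}p^i. \tag{5}$$

Both $\bar X_k$ and $\hat X_{k,t}$ lie in $\mathcal X$, within $O(\delta_k)$ of $Y_k$. The estimate is

$$G^i_k=\frac{n^i}{\delta_kT_k}\sum_{t=1}^{T_k}\big(J^i(\hat X_{k,t})-J^i(\hat X_{k,0})\big)u^i_{k,t}. \tag{MPG}$$

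Let $\mathcal F_k$ be generated by the history before iteration $k$ *together with the baseline direction* $u_{k,0}$. Then $Y_k$ is $\mathcal F_k$-measurable and $G_k$ is $\mathcal F_{k+1}$-measurable. Split the error as

$$e_k:=G_k-F(Y_k)=B_k+V_k,\qquad B_k:=\mathbb E[e_k\mid\mathcal F_k].$$

**Lemma 1.** Under Assumption 1, there is a constant $\alpha$, depending only on the game and the fixed balls, such that $\|B_k\|\le\alpha\delta_k$ and $\mathbb E\|V_k\|^2\le\alpha/T_k$.

*Proof.* See Appendix A.

The next lemma is the last probabilistic step. Its event does not depend on $z$, so we may later choose $z$ after seeing the sample path.

**Lemma 2.** Let Assumption 1 hold, with $\sum_k\delta_k<\infty$ and $\sum_k1/T_k<\infty$. There is an event $\Omega_0$ of probability one on which $\sum_k\|e_k\|^2<\infty$ and $\sum_k\langle e_k,z-Y_k\rangle$ converges for every $z\in\mathbb R^n$.

*Proof.* See Appendix B.

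## IV. THE LEARNING ALGORITHM AND CONVERGENCE ANALYSIS

The algorithm of [1] combines the preceding steps.

> **Algorithm 1.** Choose $X_1\in\mathcal X\cap\mathcal U$ and $\tau>0$, and set $G_0=0$. For $k=1,2,\dots$:
>
> 1. Compute $Y_k$ by (4).
> 2. Play the $T_k+1$ profiles in (5), each player observing its own costs.
> 3. Form $G_k$ by (MPG) and compute $X_{k+1}$ by (4).

We require

$$\sum_k\delta_k<\infty,\qquad\sum_k\frac1{T_k}<\infty,\qquad\tau L<\frac\mu3. \tag{6}$$

The condition $(\tau L/\mu)^2\le1/12$ of [1] implies the last inequality. The two sequences need not be monotone. Put

$$a_k=\|Y_k-X_k\|,\qquad b_k=\|X_{k+1}-Y_k\|.$$

**Lemma 3.** Let Assumptions 1 and 2, (P) and (6) hold. On $\Omega_0$, we have $a_k\to0$ and $b_k\to0$, and $D(z,X_k)$ has a finite limit for every CP $z\in\mathcal U$.

*Proof.* See Appendix C.

It remains to find a cluster point to which Lemma 3 applies. This gives the theorem of [1].

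**Theorem 1.** Let Assumptions 1 and 2, the standing postulate (P), and (6) hold. Almost surely, there is a CP $x_\infty$ such that

$$X_k\to x_\infty,\qquad Y_k\to x_\infty,\qquad\max_{0\le t\le T_k}\|\hat X_{k,t}-x_\infty\|\to0. \tag{7}$$

*Proof.* See Appendix D.

## V. CRITICAL POINTS OUTSIDE THE DOMAIN OF THE DGF

### A. A Convergence Criterion

One could read [1] more broadly and allow all CPs to lie on $\partial\mathcal U$. For this, extend $\psi$ by lower semicontinuity and define $D(z,\cdot)$ by (1) for all $z\in\mathcal X$. Assumption 3 requires the extension to be finite on $\mathcal X$. Our proof then gives the following.

**Proposition 1.** Suppose that the game has a CP, and that Assumptions 1–3 and (6) hold. On $\Omega_0$, (7) holds for some CP if and only if some cluster point of $(X_k)$ is a CP. This is the case under either of the following conditions:

1. $(X_k)$ has a cluster point in $\mathcal U$.
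2. The residual $\|x-P_x(-\tau F(x))\|$ extends to a continuous function on $\mathcal X$ that vanishes only at CPs.

*Proof.* See Appendix E.

The proof in [1] uses the second condition in its last paragraph. Assumptions 1–3 do not imply it, and under the broader reading the theorem itself fails, as we now show.

### B. A Seven-Player Rotation Game

Seven players each control one coordinate of

$$x=(w,q,s)\in\mathcal X=[-3,3]^2\times[0,1]\times[0,1]^4.$$

Let $R$ be the rotation of the plane by $\pi/2$. Let $v_1,\dots,v_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$, and put $h(w)=(\max\{0,1-\|w\|^2\})^2$. Define

$$F_w=\Big(h(w)+\sum_js_j\Big)w+qRw,\qquad F_q=\frac{q^2}{100},\qquad F_{s_j}=\frac12+\langle v_j,w\rangle. \tag{8}$$

This $C^1$ field is the pseudo-gradient of the costs $J^i(x)=\int_0^{x^i}F^i(\theta;x^{-i})\,d\theta$.

The first three players use the DGF $\theta^2/2$ on $\mathbb R$. The other four use the negative entropy $\theta\log\theta+(1-\theta)\log(1-\theta)$ on $(0,1)$. Assumptions 1 and 3 and the DGF conditions hold, with $\mu=1$.

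**Proposition 2.** This game is merely coherent, and its only CP is $0$. For every $\tau>0$, there are an initial point and decreasing summable sequences $(\delta_k)$ and $(1/T_k)$ such that, with probability at least $1/2$, $\|X_k\|\ge1$ and $\|Y_k\|\ge1$ for all $k$.

*Proof.* See Appendix F.

In this example, $w$ circles ever more slowly. At each moment some player $s_j$ would gain by moving away from zero, but its accumulated gradient holds it there. The same mechanism appears in the counterexample of Anagnostides et al. [17] for continuous-time Euclidean follow-the-regularized-leader.

## VI. CONCLUSION

The theorem of Huang and Hu follows from Popov's argument once two martingales are known to converge. The estimator enters the convergence of the states only through Lemma 2, so the proof applies to any estimator with summable bias and summable variance. When all critical points lie on the boundary of the domain of the DGF, mere coherence and reciprocity do not suffice. It would be useful to know which conditions between coherence and the convex-concave setting of [11] restore convergence there.

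## APPENDIX

### A. Proof of Lemma 1

Condition on $\mathcal F_k$ and drop the index $k$. Then $G$ is the average of $T$ independent copies of the vector $g$ with blocks

$$g^i=\frac{n^i}{\delta}\big(J^i(\bar X+\delta u)-J^i(\bar X+\delta u_0)\big)u^i,$$

where only $u$ is random. Each $J^i$ is $C^1$ on a compact convex set, hence Lipschitz. So $g=O(1)$, and the average has variance $O(1/T)$.

The direction $u^i$ is centered and independent of $u^{-i}$. The mean of $g^i$ is therefore unchanged if the baseline $J^i(\bar X+\delta u_0)$ is replaced by $J^i(\bar X^i;\bar X^{-i}+\delta u^{-i})$. By the mean value theorem in the $i$-th block,

$$J^i(\bar X+\delta u)-J^i(\bar X^i;\bar X^{-i}+\delta u^{-i})=\delta\langle F^i(\xi),u^i\rangle$$

for some $\xi\in\mathcal X$ within $O(\delta)$ of $Y$. Since $F$ is Lipschitz, this difference is $\delta\langle F^i(Y),u^i\rangle+O(\delta^2)$. By symmetry, $n^i\,\mathbb E[u^i(u^i)^\top]=I$. Hence $g^i$ has mean $F^i(Y)+O(\delta)$. ∎

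### B. Proof of Lemma 2

Lemma 1 gives $\sum_k\|B_k\|<\infty$ and $\mathbb E\sum_k\|V_k\|^2<\infty$. Hence $\sum_k\|e_k\|^2<\infty$ a.s.

Since $Y_k$ is bounded and $\mathcal F_k$-measurable, the partial sums of

$$\sum_kV_k\qquad\text{and}\qquad\sum_k\langle V_k,Y_k\rangle$$

are martingales whose increments have summable second moments. They are bounded in $L^2$, so they converge a.s.

Let $\Omega_0$ be the event on which all these series converge. On it, for any $z$, each term on the right of

$$\langle e_k,z-Y_k\rangle=\langle B_k,z-Y_k\rangle+\langle V_k,z\rangle-\langle V_k,Y_k\rangle$$

has a convergent sum. ∎

### C. Proof of Lemma 3

Fix a path in $\Omega_0$, a CP $z\in\mathcal U$, and $k\ge2$. Apply (3) to $X_{k+1}$ with comparison point $z$, and to $Y_k$ with comparison point $X_{k+1}$. When the two inequalities are added, $D(X_{k+1},X_k)$ cancels, and (1) gives

$$D(z,X_{k+1})+\tfrac\mu2(a_k^2+b_k^2)\le D(z,X_k)+\tau\langle G_k,z-Y_k\rangle+\tau\|G_k-G_{k-1}\|\,b_k. \tag{9}$$

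By coherence, $\langle G_k,z-Y_k\rangle\le\langle e_k,z-Y_k\rangle$. Put $c=(\mu-3\tau L)/4>0$. Since $\|Y_k-Y_{k-1}\|\le a_k+b_{k-1}$, Young's inequality gives

$$\begin{aligned}\tau\|G_k-G_{k-1}\|\,b_k&\le\tau L(a_k+b_{k-1})b_k+\tau\|e_k-e_{k-1}\|\,b_k\\&\le\tfrac{\tau L}2(a_k^2+b_{k-1}^2)+(\tau L+c)b_k^2+\tfrac{\tau^2}{4c}\|e_k-e_{k-1}\|^2.\end{aligned}$$

Now include all future errors in the energy:

$$E_k=D(z,X_k)+\tfrac{\tau L}2b_{k-1}^2+\sum_{l\ge k}\Big(\tau\langle e_l,z-Y_l\rangle+\tfrac{\tau^2}{4c}\|e_l-e_{l-1}\|^2\Big).$$

By Lemma 2, the series converges and its tail tends to zero. In particular, $(E_k)$ is bounded below. Inserting the two bounds into (9) yields

$$E_{k+1}+c\,(a_k^2+b_k^2)\le E_k.$$

Thus $(E_k)$ decreases to a finite limit. It follows that $a_k,b_k\to0$, and then that $D(z,X_k)$ has the same limit as $E_k$. By (P), at least one such $z$ exists. ∎

### D. Proof of Theorem 1

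Fix a path in $\Omega_0$. By compactness, some subsequence $X_{k_m}$ converges to a point $x_\infty\in\mathcal X$.

*Step 1: $x_\infty\in\mathcal U$.* Take a closed ball in $\mathcal U$ with center $x_*$ and radius $\eta>0$. For every unit vector $v$, the inequality $D(x_*+\eta v,X_k)\ge0$ reads

$$\eta\langle\nabla\psi(X_k),v\rangle\le D(x_*,X_k)+\psi(x_*+\eta v)-\psi(x_*).$$

By Lemma 3, the right side is bounded uniformly in $k$ and $v$. So $\nabla\psi(X_k)$ is bounded, which excludes $x_\infty\in\partial\mathcal U$.

*Step 2: $x_\infty$ is a CP.* Since $a_k,b_k,e_k\to0$, we have $X_{k_m+1}\to x_\infty$ and $G_{k_m}\to F(x_\infty)$. Pass to the limit in (2) with $(x,x^+,g)=(X_{k_m},X_{k_m+1},G_{k_m})$. Continuity of $\nabla\psi$ at $x_\infty$ gives $\langle F(x_\infty),x_\infty-z\rangle\le0$ for all $z\in\mathcal X$.

*Step 3: convergence.* By Lemma 3, $D(x_\infty,X_k)$ has a limit. It tends to zero along $(k_m)$, so that limit is zero. Now (1) gives $X_k\to x_\infty$. The other two limits in (7) follow from $a_k\to0$ and (5). ∎

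### E. Proof of Proposition 1

With the extended $\psi$, (1) and (3) hold for all $z\in\mathcal X$. Appendix C therefore applies to every CP. If a cluster point is a CP, Step 3 of Appendix D applies to it, with Assumption 3 supplying the zero limit along the subsequence. The converse is immediate.

Under condition 1, Step 2 shows that the cluster point is a CP.

For condition 2, adding two instances of (2) and using strong convexity shows that $P_x$ is $1/\mu$-Lipschitz. Hence

$$\|X_k-P_{X_k}(-\tau F(X_k))\|\le a_k+\tfrac\tau\mu\big(Lb_{k-1}+\|e_{k-1}\|\big)\to0,$$

and every cluster point is a CP. ∎

### F. Proof of Proposition 2

*Step 1: the critical points.* From (8),

$$\langle F(x),x\rangle=h(w)\|w\|^2+\frac{q^3}{100}+\sum_js_j\Big(\|w\|^2+\langle v_j,w\rangle+\frac12\Big)\ge0,$$

because each bracket is at least $1/4$. Also $\langle F(0),x\rangle=\frac12\sum_js_j\ge0$, so $0$ is a CP.

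Any CP $x$ has $\langle F(x),x\rangle\le0$. This forces $q=0$, $s=0$, and either $w=0$ or $\|w\|\ge1$. In the latter case some $F_{s_j}\le\frac12-\frac1{\sqrt2}<0$, and increasing $s_j$ violates Definition 1. So $0$ is the only CP, and the display proves Assumption 2.

*Step 2: the parameters.* Write $X_k=(w_k,q_k,s_k)$ and $Y_k=(w'_k,q'_k,s'_k)$. Start from

$$w_1=(2,0),\qquad q_1=\beta,\qquad s_1=(\sigma,\sigma,\sigma,\sigma).$$

Below, constants in $O(\cdot)$ depend only on $\tau$. We take $\beta>0$ small in terms of $\tau$, and then $\sigma\in(0,\beta^2]$ small in terms of $\tau$ and $\beta$.

Let $\delta_k=\gamma k^{-3}$ and $T_k=\lceil k^8/\gamma\rceil$. For small $\gamma>0$, Lemma 1 and Chebyshev's inequality give $\|B_k\|\le\frac12(\beta/k)^3$ and

$$\sum_k\mathbb P\big(\|V_k\|>\tfrac12(\beta/k)^3\big)\le4\alpha\gamma\beta^{-6}\sum_kk^{-2}\le\tfrac12.$$

So with probability at least $1/2$, $\|e_k\|\le(\beta/k)^3$ for all $k$. Fix such a path.

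*Step 3: the speed $q$.* We show by induction that

$$\beta/k\le q_k\le\beta,\qquad|G^q_{k-1}|\le q_k^2.$$

This holds for $k=1$. If it holds for $k$, then $\|e_k\|\le q_k^3$ and $q'_k=q_k+O(q_k^2)$. Hence $G^q_k=(\frac1{100}+O(\beta))q_k^2$. For small $\beta$, the projection is inactive and $q_{k+1}=q_k-\tau G^q_k\in[q_k/2,q_k]$, with

$$q_k-q_{k+1}\ge\frac{\tau q_k^2}{200},\qquad 0\le\frac1{q_{k+1}}-\frac1{q_k}\le\frac\tau{50}. \tag{10}$$

Thus $1/q_{k+1}\le(k+1)/\beta$ and $|G^q_k|\le q_{k+1}^2$, which completes the induction. Summing the first inequality in (10) gives $\sum_kq_k^2=O(\beta)$.

*Step 4: the coordinates $w$ and $s$.* We show by induction that

$$\|w'_l\|\ge1,\qquad s'_{l,j}\le q_l^2\quad(j=1,\dots,4). \tag{11}$$

This holds for $l=1$. Suppose that it holds for all $l\le k$. Then $h(w'_l)=0$, and (8) gives

$$G^w_l=q_lRw'_l+O(q_l^2),\qquad l\le k. \tag{12}$$

Projection is nonexpansive and $q_{l-1}\le2q_l$, so $w'_l=w_l+O(q_l)$ for $l\le k+1$. Since $Rw_l\perp w_l$, it follows that

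$$\|w_l-\tau G^w_l\|=\|w_l\|+O(q_l^2),\qquad l\le k.$$

These changes in norm total $O(\beta)$. Starting from $\|w_1\|=2$, the successive updates therefore stay in the disc of radius $3$, where the projection is inactive. Thus $w_{l+1}=w_l-\tau G^w_l$ and $\|w_{l+1}\|=2+O(\beta)$ for $l\le k$. In particular, $\|w_{k+1}\|\ge1$ and $\|w'_{k+1}\|\ge1$.

By (12), $\tau Rw'_l=(w_l-w_{l+1})/q_l+O(\beta)$. Sum by parts, using $\|w_l\|\le3$ and the monotonicity of $1/q_l$. With (10), this gives for small $\beta$

$$\tau\Big\|\sum_{l\le k}w'_l\Big\|\le\frac6{q_k}+O(\beta k)\le\frac6\beta+\frac{\tau k}4.$$

The entropic updates are additive in $\lambda(\theta)=\log\frac\theta{1-\theta}$. The errors are summable and $G_k$ is bounded, so

$$\begin{aligned}\lambda(s'_{k+1,j})&=\lambda(\sigma)-\tau\sum_{l\le k}\Big(\frac12+\langle v_j,w'_l\rangle\Big)+O(1)\\&\le\lambda(\sigma)+\frac6\beta-\frac{\tau k}4+O(1).\end{aligned}$$

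Since $\theta\le e^{\lambda(\theta)}$, a sufficiently small $\sigma$, independent of $k$, ensures

$$s'_{k+1,j}\le\Big(\frac\beta{k+1}\Big)^2\le q_{k+1}^2.$$

This proves (11) for $l=k+1$. Hence $\|w_k\|\ge1$ and $\|w'_k\|\ge1$ for all $k$. ∎
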